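# NestPAGE: Near-Optimal Communication Complexity for Federated Nonconvex Learning on Shuffled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPAGE (Zhao et al., 2021) finds an $\epsilon$-stationary point of a smooth nonconvex federated problem with $O(N+\sqrt N\,T)$ client contacts, where $N$ is the number of clients and $T=L\Delta/\epsilon^2$. This bound improves neither with local steps nor with the number $M$ of samples per client. We determine how far it can be improved when a dataset is shuffled and dealt to the clients. Assuming only that the losses are smooth, the optimal dimension-free number of contacts is, up to logarithmic factors,
$$N+\min\Big\{\frac{T^2}{M},\ \sqrt N\,T\Big\}.$$
1) A new local method, NestPAGE, attains this bound and saves a factor of up to $\sqrt M$ over FedPAGE. 2) A matching lower bound holds for all randomized first-order algorithms, with any finite amount of local computation and messages of any size. The lower bound holds for every split of the hard dataset. In particular, at high accuracy FedPAGE is near-optimal even on shuffled data.

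## 1 Introduction

A federated server cannot afford to talk to all of its clients in every round. The natural cost of training is therefore the number of *contacts*: the number of rounds multiplied by the number of clients per round. Zhao et al. (2021) use this measure. Their method FedPAGE lowered the factor $N^{2/3}$ of SCAFFOLD (Karimireddy et al., 2020) to $\sqrt N$.

Their work leaves open what local computation is worth. The guarantee of FedPAGE is the same for one local step as for many, and the same for one sample per client as for a million. Yet local steps help in their experiments, where a single dataset is divided evenly among the clients.

The standard model for such data is a uniformly random split, called the IID partition by McMahan et al. (2017). At any fixed point, each client then estimates the global gradient from $M$ random samples, so few clients should be needed. The difficulty is that the iterates are not fixed points. They depend on the split, and in high dimension they can encode it. This paper determines how much of the benefit of shuffling survives.

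**Table 1.** Contacts needed for $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$, up to logarithmic factors. *Similarity* means that every $f_i-f$ is $\delta$-smooth.

| Algorithm | Contacts | Assumption |
|---|---|---|
| SCAFFOLD (Karimireddy et al., 2020) | $N+N^{2/3}T$ | Smooth, exact local gradients |
| FedPAGE (Zhao et al., 2021) | $N+\sqrt N\,T$ | Smooth |
| D-SARAH (Cen et al., 2020) | $N+N(M^{-1/2}+\delta/L)T$ | Smooth, similarity |
| SABER (Mishchenko et al., 2024) | $N+\sqrt N(\delta/L)T$ | Similarity |
| **NestPAGE (Theorem 4.1)** | $N+\min\{T^2/M,\sqrt N\,T\}$ | Smooth, shuffled |
| **Lower bound (Theorem 5.1)** | $N+\min\{T^2/M,\sqrt N\,T\}$ | Smooth, shuffled or any fixed split |

### 1.1 Our contributions

1. We introduce NestPAGE, which works with nested groups of clients and contacts a group of twice the size half as often. After one full round it needs $\tilde O(1+T^2/M)$ contacts, independently of $N$. It moves no data and needs no similarity assumption.

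2. We prove a matching lower bound for all $M$, all $N\ge32$ and all $T\ge100$. Gradient descent needs only $O(T)$ rounds, so for $T\gg M$ this result cannot follow from any lower bound on rounds.

3. The proof constructs smooth losses that detect which samples produced the current iterate. The rest of the landscape uses this information to learn the split.

### 1.2 Related works

The known benefits of local steps in nonconvex problems mostly rest on similarity (Cen et al., 2020; Murata and Suzuki, 2021; Patel et al., 2022; Mishchenko et al., 2024). Random splitting is a common motivation for taking $\delta\approx L/\sqrt M$, but that step needs uniform convergence, which depends on the dimension. It would predict $N+T\sqrt{N/M}$ contacts. Theorem 5.1 shows that no algorithm achieves this in all dimensions.

Our estimator is the nested variance reduction of Zhou et al. (2018), in a binary-tree form like that of Arora et al. (2023). The idea of simulating a centralized stochastic method on randomly split data is due to Lee et al. (2017), who give the machines extra samples. Shamir (2016) avoids extra samples for least squares. What is new in NestPAGE is the assignment of minibatches to nested groups of clients.

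The classical distributed lower bounds choose the clients' functions adversarially (Arjevani and Shamir, 2015; Patel et al., 2022). Peng et al. (2026) prove the tight gradient lower bound for individually smooth finite sums, which corresponds to $M=1$ and one query per contact.

Our lower bound borrows several ideas. The principle that accurate answers reveal the underlying samples comes from adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015). We also use amplification by random monotone formulas (Valiant, 1984), and the random rotation and soft projection of Carmon et al. (2020).

## 2 Setup and Notation

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $N,\ M,\ n=NM$ | number of clients, samples per client, total number of samples |
| $h_j$ | loss of sample $j\in[n]$ |
| $D_i$ | set of samples on client $i$ |
| $T=L\Delta/\epsilon^2$ | accuracy parameter |
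| $P_V$ | Euclidean projection onto $V$ |

We consider
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{j=1}^n h_j(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i=\frac1M\sum_{j\in D_i}h_j .$$
There are $n$ storage slots, and client $i$ owns slots $(i-1)M+1,\dots,iM$. A *split* is a permutation $\pi$ of $[n]$, which puts $h_{\pi(k)}$ in slot $k$.

**Assumption 1 (Smoothness).** Every $\nabla h_j$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Shuffled data).** The split $\pi$ is uniformly random.

In a *contact*, the server chooses a client, using everything seen so far. The client receives the whole history. It adaptively queries values and gradients of its own losses at arbitrary points and reports the results. A round with $S$ clients counts as $S$ contacts.

Algorithms may be randomized. Their total number of queries must be bounded by a finite $K$, which may depend on every parameter except $d$.

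Let $Q^\star$ be the infimum of the worst-case expected number of contacts, over algorithms that guarantee $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ in every dimension under Assumptions 1 and 2. Expectations include the split.

## 3 The NestPAGE Algorithm

The *level* $s(t)$ of a step $t\ge1$ is the largest $s$ such that $2^s$ divides $t$.

> **Algorithm 1: NestPAGE**
>
> **Input:** $x^0=0$, step size $\eta$, number of steps $\tau=2^\ell$.
>
> 1. For $t=1,\dots,\tau-1$, let $I_t$ be a list of $\ell4^{s(t)}$ independent uniform *tickets* from $[n]$. If $\ell4^{s(t)}\ge n$, take $I_t=[n]$ instead.
> 2. Sort the tickets $1,\dots,n$ by the lowest level at which they occur, with unused tickets last. Let $\sigma(a)$ be the position of ticket $a$, and let $\phi_a$ be the loss stored in slot $\sigma(a)$.
> 3. Contact all clients. Set $g^0=\nabla f(x^0)$ and $x^1=x^0-\eta g^0$.
> 4. For $t=1,\dots,\tau-1$, put $t'=t-2^{s(t)}$ and
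> $$g^t=g^{t'}+\frac1{|I_t|}\sum_{a\in I_t}\big(\nabla\phi_a(x^t)-\nabla\phi_a(x^{t'})\big),\qquad x^{t+1}=x^t-\eta g^t .$$
> 5. Output a uniformly random point $\hat x$ from $x^0,\dots,x^{\tau-1}$.

Lines 1 and 2 do not look at the data and can be run from a shared seed. There are $\tau/2^{s+1}$ steps of level $s$, so levels $0,\dots,s$ together use at most $\ell\tau2^s$ tickets. After sorting, these tickets all belong to the first
$$N_s=\lceil \ell\tau2^s/M\rceil$$
clients.

Line 4 is executed in one of two ways.

- If $N_{s(t)}\ge2$, the server sends $(x^t,x^{t'})$ to the clients that hold tickets of $I_t$. Each returns its part of the sum.
- If $N_{s(t)}=1$, the step is *local*. Client 1 performs a whole run of consecutive local steps in one contact. It needs only the pair $(x,g)$ from the step before the run.

Thus every message contains $O(1)$ vectors, and clients keep no optimization state.

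The sorting seems to bias the minibatches toward the first clients. However, the contents of the slots are already in random order. Sorting therefore changes where the sampled losses are stored without changing their joint law.

## 4 NestPAGE in the Nonconvex Setting

**Theorem 4.1 (Convergence of NestPAGE).** Let Assumptions 1 and 2 hold and let $T\ge1$. Take $\eta=1/(2L)$ and $\tau=2^\ell\in[4T,8T)$. Then $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. The algorithm always makes at most
$$N+1+\min\Big\{\frac{2\ell^2\tau^2}{M},\ 4\tau\sqrt{\ell N}\Big\}$$
contacts and at most $n+4\tau\sqrt{\ell n}$ gradient evaluations.

The theorem also covers the empirical risk of i.i.d. samples, by conditioning on the unordered dataset. Up to a factor $\sqrt\ell$, the number of gradient evaluations is that of centralized PAGE (Li et al., 2021).

For a comparison with FedPAGE, take $T=\sqrt{NM}$. The FedPAGE bound is then $O(N\sqrt M)$, while NestPAGE makes $\tilde O(N)$ contacts.

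## 5 A Matching Lower Bound

### 5.1 Main result

**Theorem 5.1 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $N\ge32$, $M\ge1$, $T\ge100$ and $K<\infty$, and put
$$Q_0=c\Big(N+\min\Big\{\frac{T^2}{M\ln^4n},\ \frac{\sqrt N\,T}{\ln n}\Big\}\Big).$$
There is a distribution over datasets satisfying Assumption 1 such that, for every fixed split and every algorithm making at most $K$ queries,
$$\Pr\big[\text{at most }Q_0\text{ contacts are made and }\|\nabla f(\hat x)\|\le4\epsilon\big]\le\tfrac14 .$$

Suppose an algorithm had $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ and made at most $Q_0/4$ contacts in expectation. By Markov's inequality, the event above would have probability at least $1/2$. Hence $Q^\star\ge Q_0/4$, and with Theorem 4.1 we obtain the following.

**Corollary 5.2.** For $N\ge32$ and $T\ge100$, up to factors polylogarithmic in $n$ and $T$,
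$$Q^\star\asymp\begin{cases}N,& T\le\sqrt{NM},\\ T^2/M,&\sqrt{NM}\le T\le M\sqrt N,\\ \sqrt N\,T,& T\ge M\sqrt N.\end{cases}$$

In the last regime, the $O(\sqrt N\,T/S)$ rounds of FedPAGE are near-optimal for every $S\le\sqrt N$.

### 5.2 A hitting game

Fix an integer $1\le\lambda\le M$. A *class* is a subset of $[n]$ of size $\lambda$. A distribution $\omega$ on classes is *balanced* if every sample belongs to the random class with probability $\lambda/n$.

In each move, an adversary announces a balanced $\omega$. The player answers with a set $G\subseteq[n]$. The answer is *legal* if
$$\Pr_{C\sim\omega}[C\cap G\ne\emptyset]\ge\tfrac14 .$$
Let $\operatorname{cl}(G)$ be the number of clients whose data meet $G$. The adversary sees the answers but not the split.

**Lemma 5.3.** The adversary has a deterministic strategy such that, for every split and all legal answers $G_1,\dots,G_J$,
$$\sum_{t=1}^J\operatorname{cl}(G_t)\ge N\Big(\frac J8-\lambda\ln(eN)\Big).$$

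### 5.3 From the game to smooth losses

**Proposition 5.4.** Let $N\ge32$ and let $J\ge16\lambda\ln(eN)$ be an integer. Put $\Lambda=\sqrt{n/\lambda}$ and $\epsilon_0=1/1600$. There are a Euclidean space $H$, a finite family $\mathcal V$ of subspaces of $H$, and $\Lambda$-smooth functions $h_1,\dots,h_n$ on $H$ with average $F$, such that the following hold.

(a) For all $x$, $\langle x,\nabla F(x)\rangle\ge\frac14\|x\|^2-\kappa\|x\|$, where $1\le\kappa=O(\sqrt{J\ln n})$.

(b) For every split and every sequence of clients $i_1,\dots,i_Q$ with $Q\le NJ/32$, there are $V_1\subseteq\dots\subseteq V_Q$ in $\mathcal V$ with
$$\nabla h_j(V_r)\subseteq V_r\quad\text{for all }j\in D_{i_r},\qquad\text{and}\qquad\|\nabla F\|>\epsilon_0\ \text{ on }V_Q .$$

After rescaling, $T\approx J\sqrt{n/\lambda}$, and about $NJ$ contacts are needed. Taking $J\approx\lambda$ gives $T^2/M$. Taking $\lambda=M$ gives $\sqrt N\,T$.

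The main obstacle is that the gradients within a class must be strongly correlated, since otherwise their average is too small. The losses must nevertheless identify which of these gradients were used, and do so without revealing any new direction. We separate the gradients by repeated tensor squaring. All later operations are encoded in one convex set that is invariant under the relevant projections.

## 6 Conclusion

On shuffled data, the communication complexity of smooth nonconvex federated learning is $\tilde\Theta(N+\min\{T^2/M,\sqrt N\,T\})$. Local data remove the factor $\sqrt N$ until $T\approx M\sqrt N$, and save at most logarithmic factors after that.

The results have two limitations. NestPAGE needs repeated access to clients of its choice. The lower bound uses a finite but enormous dimension, so it concerns dimension-free guarantees such as that of FedPAGE. The complexity in moderate dimension and the exact logarithmic factors remain open.

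# Appendices

## A Technical Lemmas

**Lemma A.1 (Li et al., 2021, Lemma 2).** If $f$ is $L$-smooth and $x^+=x-\eta g$, then
$$f(x^+)\le f(x)-\frac\eta2\|\nabla f(x)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x^+-x\|^2+\frac\eta2\|g-\nabla f(x)\|^2 .$$

The next lemma is a finite-dimensional form of the absolute convergence theorem of Güntürk and Thao (2023). We include a proof.

**Lemma A.2.** For each finite family $\mathcal V$ of subspaces of a Euclidean space there is a constant $c_{\mathcal V}$ such that every sequence $x_t=P_{V_t}x_{t-1}$ with $V_t\in\mathcal V$ satisfies
$$\sum_{t=1}^k\|x_t-x_{t-1}\|\le c_{\mathcal V}\big(\|x_0\|^2-\|x_k\|^2\big)^{1/2}.$$

*Proof.* We use induction on $|\mathcal V|$, the empty family being trivial. The component of $x_0$ in $\bigcap_{V\in\mathcal V}V$ affects neither side, so we remove it. On the orthogonal complement of this intersection, compactness gives $\max_V\operatorname{dist}(x,V)\ge a\|x\|$ for some $a>0$.

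Cut the sequence into blocks, ending a block as soon as it has used every subspace. Without its last step, a block uses a proper subfamily. By induction and Pythagoras' theorem, a block from $x$ to $x'$ therefore has length at most $c'(\|x\|^2-\|x'\|^2)^{1/2}$, where $c'$ depends only on $\mathcal V$.

A complete block visits every subspace, so its length $l$ is at least $a\|x\|$. Thus
$$a\|x\|\,l\le l^2\le2c'^2\|x\|(\|x\|-\|x'\|).$$
The complete blocks therefore have total length at most $(2c'^2/a)(\|x_0\|-\|x_k\|)$. Finally, $\|x_0\|-\|x_k\|\le(\|x_0\|^2-\|x_k\|^2)^{1/2}$, and at most one block is incomplete. ∎

**Lemma A.3 (Flattening).** Let $\mathcal V$ be a finite family of subspaces and let $\Lambda,\xi>0$. For every sufficiently small $\delta>0$, each $\Lambda$-smooth $h$ has a $3\Lambda$-smooth approximation $\tilde h$ with the following properties.

1. $\|\nabla\tilde h-\nabla h\|\le\xi$ everywhere.
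2. If $V\in\mathcal V$ and $\nabla h(V)\subseteq V$, then $\tilde h(x)=\tilde h(P_Vx)$ whenever $\operatorname{dist}(x,V)\le\delta$.

*Proof.* Let $\varphi(u)$ be the supremum of the lengths of projection sequences starting at $u$. By Lemma A.2 it is a finite seminorm. So $\delta\varphi$ is the support function of a compact convex set $Z$ of radius at most $\delta c_{\mathcal V}$. The inequality $\varphi(u)\ge\|u-P_Vu\|+\varphi(P_Vu)$ says that
$$P_VZ+\{\nu\in V^\perp:\|\nu\|\le\delta\}\subseteq Z\qquad\text{for all }V\in\mathcal V.\tag{1}$$

For a smooth convex $g$, put $\tilde g(x)=\min_{b\in Z}g(x-b)$. This function is convex. If $b$ is a minimizer at $x$, then $g(\cdot-b)$ touches $\tilde g$ from above at $x$. Hence $\tilde g$ has the same smoothness constant as $g$, and $\nabla\tilde g(x)=\nabla g(x-b)$.

Suppose $\nabla g(V)\subseteq V$. Convexity gives $g(P_Vy)\le g(y)$ for all $y$. Let $x=v+\nu$ with $v\in V$, $\nu\perp V$ and $\|\nu\|\le\delta$. For every $b\in Z$, (1) gives
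$$g(x-b)\ge g(v-P_Vb)\ge\tilde g(v),\qquad g(v-b)\ge g\big(x-(P_Vb+\nu)\big)\ge\tilde g(x).$$
Thus $\tilde g(x)=\tilde g(v)$.

Apply this to $g_0=\frac\Lambda2\|\cdot\|^2$ and $g_1=h+g_0$, and set $\tilde h=\tilde g_1-\tilde g_0$. The gradient changes by at most $3\Lambda\delta c_{\mathcal V}$. ∎

## B Missing Proofs in Section 4

*Proof of Theorem 4.1.* **Sampling.** Given the lists $(I_t)$, the permutation $\sigma$ is fixed, so $\pi\circ\sigma$ is uniform. Therefore $\pi\circ\sigma$ is independent of the lists. Condition on $\pi\circ\sigma$. The functions $\phi_a=h_{\pi(\sigma(a))}$ are now fixed and have average $f$, and the lists keep their original law.

**Convergence.** Put $\mathcal E^t=g^t-\nabla f(x^t)$ and $d_k=\mathbb E\|x^{k+1}-x^k\|^2$. We have $\mathcal E^0=0$ and $\mathcal E^t=\mathcal E^{t'}+\xi^t$, where $\xi^t$ has mean zero given $I_1,\dots,I_{t-1}$. With $s=s(t)$,
$$\mathbb E\|\xi^t\|^2\le\frac{L^2}{\ell4^s}\,\mathbb E\|x^t-x^{t'}\|^2\le\frac{L^2}{\ell2^s}\sum_{k=t'}^{t-1}d_k .$$
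This also holds when $I_t=[n]$, since then $\xi^t=0$.

The $\xi^t$ are orthogonal in $L^2$, and $\xi^t$ occurs in exactly the $2^s$ errors $\mathcal E^t,\dots,\mathcal E^{t+2^s-1}$. Within each of the $\ell$ levels, the intervals $[t',t)$ are disjoint. Hence
$$\sum_{t<\tau}\mathbb E\|\mathcal E^t\|^2\le L^2\sum_{k<\tau}d_k .$$
Now sum Lemma A.1 over all steps. Since $\frac1{2\eta}-\frac L2-\frac{\eta L^2}2\ge0$, we get $\mathbb E\|\nabla f(\hat x)\|^2\le4L\Delta/\tau\le\epsilon^2$.

**Cost.** If $N_s\ge2$, then $N_s\le2\ell\tau2^s/M$, so level $s$ makes at most $\ell\tau^2/M$ contacts. The nonlocal steps thus make at most $\ell^2\tau^2/M$ contacts in total. They also make at most
$$\sum_s\frac{\tau}{2^{s+1}}\min\{\ell4^s,N\}\le2\tau\sqrt{\ell N}\tag{2}$$
contacts, by summing two geometric series.

Every run of local steps follows step 0 or a nonlocal step. So the runs at most double this count and add one. Step 0 costs $N$. The bound on gradient evaluations follows from (2) with $n$ in place of $N$. ∎

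## C Missing Proofs in Section 5

### C.1 Proof of Lemma 5.3

The adversary follows the regularized leader with the entropy regularizer. After $t$ answers it plays the balanced distribution $\omega_t$ that maximizes
$$\Psi_t(\omega)=\operatorname{Ent}(\omega)-\sum_{k\le t}\Pr_{C\sim\omega}[C\cap G_k\ne\emptyset],$$
where $\operatorname{Ent}$ is Shannon entropy in nats.

Let $\omega$ be balanced and at total variation distance $\theta$ from $\omega_t$. Entropy is 1-strongly concave in the $\ell_1$ norm, so $\Psi_t(\omega)\le\Psi_t(\omega_t)-2\theta^2$. Since $G_{t+1}$ is legal for $\omega_t$,
$$\Psi_{t+1}(\omega)\le\Psi_t(\omega_t)-2\theta^2-\tfrac14+\theta\le\Psi_t(\omega_t)-\tfrac18 .$$
Hence $\Psi_J(\omega)\le\ln\binom n\lambda-J/8$ for every balanced $\omega$.

Let $\omega^*$ choose a uniform client and then a uniform $\lambda$-subset of its data. This distribution is balanced, and
$$\Psi_J(\omega^*)\ge\ln\binom M\lambda-\frac1N\sum_t\operatorname{cl}(G_t).$$
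The lemma follows from $\binom n\lambda/\binom M\lambda\le(eN)^\lambda$. ∎

### C.2 Registers and gates

For a class $C$, work in $\mathbb R^{\{0\}\cup C}$ and put
$$z_j=e_0+e_j,\qquad E_C=\operatorname{span}\{z_j:j\in C\}=\Big\{x:x_0=\sum_{j\in C}x_j\Big\}.$$
For $A\subseteq[n]$, let $P_A$ be the projection onto $\operatorname{span}\{z_j:j\in A\cap C\}$.

A *register* is a space of one of the following two kinds. Each comes with an orthogonal projection $\Pi_A$ for every $A\subseteq[n]$.

- A tensor power $E_C^{\otimes k}$, with $\Pi_A=P_A^{\otimes k}$.
- A coordinate space whose basis vectors carry nonempty *labels* $G\subseteq[n]$. Here $\Pi_A$ keeps the coordinates with $G\subseteq A$.

In a tensor product of labelled registers, labels are united. So for both kinds, the projection on a product is $\Pi_A\otimes\Pi_A$.

Inequalities between vectors are entrywise. Every $\Pi_A$ preserves nonnegativity. For the first kind, a vector is nonnegative exactly when its coefficients in the basis $z_{j_1}\otimes\dots\otimes z_{j_k}$ are nonnegative. Moreover, $P_Az_j$ is either $z_j$ or $\frac1{|A\cap C|+1}\sum_{i\in A\cap C}z_i$.

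A *gate* with $k\in\{1,2\}$ inputs is a compact convex set of tuples $(u_1,\dots,u_k,v)$ that contains zero. Each entry is a nonnegative vector of norm at most 1 in a given register. We require three properties.

- **(G1)** Applying $\Pi_A$ to all entries maps the gate into itself.
- **(G2)** Any nonnegative unit vectors $u_1,\dots,u_k$ are the inputs of some tuple.
- **(G3)** If $\sum_i(1-\|u_i\|)\le\frac12$, then $\|v\|\ge\frac14$.

The *product gate* is the convex hull of the tuples $(a,b,a\otimes b)$ with $a,b\ge0$ of norm at most 1. Properties (G1) and (G2) are immediate. For (G3), write $(u_1,u_2,v)=\mathbb E(a,b,a\otimes b)$ and $\hat u_i=u_i/\|u_i\|$. Since $st\ge s+t-1$ for $s,t\le1$,
$$\|v\|\ge\mathbb E\langle a,\hat u_1\rangle\langle b,\hat u_2\rangle\ge\|u_1\|+\|u_2\|-1\ge\tfrac12 .$$

The next gate names a sample that was used to produce its input.

**Lemma C.1 (Readout gate).** For some power of two $q=O(\lambda^7)$, there is a gate with input $E_C^{\otimes q}$ and output $\mathbb R^C$, where coordinate $j$ has label $\{j\}$.

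*Proof.* Let $W=P_{A_k}\cdots P_{A_1}$ be any finite product, with $A_t\subseteq C$.

**Step 1: products of projections move vectors little.** We claim that for all $x\in\mathbb R^{\{0\}\cup C}$,
$$\|Wx-x\|_\infty\le3\sqrt\lambda\,\theta,\qquad\text{where }\theta^2=\|x\|^2-\|Wx\|^2.\tag{3}$$

First let $x=x^0\in E_C$ and $x^t=P_{A_t}x^{t-1}$. Put
$$s_t=\frac1{|A_t|+1}\sum_{j\in C\setminus A_t}x^{t-1}_j .$$
Step $t$ erases the coordinates in $C\setminus A_t$, adds $s_t$ to those in $A_t$, and subtracts $s_t$ from coordinate 0. Indeed, the resulting vector lies in the range of $P_{A_t}$, and the change is orthogonal to that range.

Let $\beta_j$ be the value of coordinate $j$ just before its first erasure. Then $\sum_j\beta_j^2\le\sum_t\|x^t-x^{t-1}\|^2=\theta^2$.

Let $\mu_t$ be the $\ell_1$ norm of $x^t$ on the coordinates erased at least once by time $t$. In step $t$, the newly erased coordinates join this sum with values $|\beta_j|$. The erasure then removes at least $(|A_t|+1)|s_t|$, and the shift adds at most $|A_t||s_t|$. Therefore
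$$\mu_k+\sum_t|s_t|\le\sum_j|\beta_j|\le\sqrt\lambda\,\theta .$$

A coordinate that is never erased, including coordinate 0, moves by at most $\sum_t|s_t|$. Any other coordinate moves by at most $|\beta_j|+\sum_t|s_t|+\mu_k\le2\sqrt\lambda\,\theta$. For general $x$ and $k\ge1$, use $W=WP_C$ and $\|P_Cx-x\|\le\theta$. This proves (3).

**Step 2: tensor powers nearly preserve letter frequencies.** Fix $j\in\{0\}\cup C$ and $|\gamma|\le\frac12$, and let $\|x\|_\gamma^2=\|x\|^2+\gamma x_j^2$. By (3),
$$\|Wx\|_\gamma^2-\|x\|_\gamma^2\le-\theta^2+6|\gamma|\sqrt\lambda\,\theta\|x\|\le9\lambda\gamma^2\|x\|^2\le18\lambda\gamma^2\|x\|_\gamma^2 .$$

The coordinates of a $q$-fold tensor are indexed by words over $\{0\}\cup C$. The *type* $\nu$ of a word is its vector of letter frequencies. The tensor power of $\|\cdot\|_\gamma^2$ gives a word the weight $(1+\gamma)^{q\nu_j}$. In this norm, $W^{\otimes q}$ has squared operator norm at most $e^{18\lambda\gamma^2q}$.

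Put $\xi=1/(2000\lambda^2)$ and suppose $|\nu_j'-\nu_j|>\xi$. Choose $\gamma$ with the sign of $\nu'_j-\nu_j$ and with $|\gamma|=\xi/(72\lambda)$. Since $|\ln(1+\gamma)|\ge|\gamma|/2$, the block of $W^{\otimes q}$ from type $\nu$ to type $\nu'$ has squared Euclidean operator norm at most
$$e^{18\lambda\gamma^2q-|\gamma|\xi q/2}=e^{-q\xi^2/(288\lambda)} .$$

There are at most $(q+1)^{2\lambda}$ pairs of types. Choose a power of two $q\ge8\lambda$ with $q=O(\lambda^7)$ and
$$(q+1)^{2\lambda}e^{-q\xi^2/(576\lambda)}\le\xi .$$
Then the norms of all blocks with $\|\nu-\nu'\|_\infty>\xi$ sum to at most $\xi$.

**Step 3: the readout.** For $j\in C$ define
$$\psi_j(\nu)=\frac{\nu_j}{\max\{1-\nu_0,\ 1/(8\lambda)\}},\qquad p_j(X)=\sum_{\text{words }a}\psi_j(\nu(a))X_a^2 .$$
The functions $\psi_j$ are nonnegative, sum to at most 1, and are $16\lambda$-Lipschitz in the $\ell_\infty$ norm. For $\|X\|\le1$ and $s\in[0,1]$, Step 2 gives
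$$\|\mathbf 1_{\psi_j>s}\,W^{\otimes q}X\|\le\|\mathbf 1_{\psi_j>s-16\lambda\xi}\,X\|+\xi .$$
Squaring and integrating over $s$ yields $p_j(W^{\otimes q}X)\le p_j(X)+19\lambda\xi$. Hence
$$\sqrt{p_j(W^{\otimes q}X)}\le\sqrt{p_j(X)}+\frac1{10\sqrt\lambda}.\tag{4}$$

For $x\in E_C$ we have $x_0^2\le\lambda\sum_{j\in C}x_j^2$, so $x_0^2+\frac12\sum_{j\in C}x_j^2\le(1-\frac1{4\lambda})\|x\|^2$. Taking tensor powers, every $X\in E_C^{\otimes q}$ satisfies
$$\sum_a2^{-q(1-\nu_0(a))}X_a^2\le e^{-q/(4\lambda)}\|X\|^2 .$$
So the words with $1-\nu_0<1/(8\lambda)$ carry at most a fraction $e^{-q/(8\lambda)}\le\frac12$ of $\|X\|^2$. On all other words $\sum_j\psi_j=1$. Thus
$$\tfrac12\|X\|^2\le\sum_jp_j(X)\le\|X\|^2\qquad\text{for }X\in E_C^{\otimes q}.\tag{5}$$

**Step 4: the gate.** Take the closed convex hull of all pairs
$$\Big(W^{\otimes q}X,\ \big(\sqrt{p_j(X)}\;\mathbf 1[j\in A_1\cap\dots\cap A_k]\big)_{j\in C}\Big),$$
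where $k\ge0$ and $X\in E_C^{\otimes q}$ is nonnegative with $\|X\|\le1$. Properties (G1) and (G2) hold by construction.

Each generating pair $(u,v)$ satisfies
$$\sqrt{p_j(u)}\le v_j+\frac1{10\sqrt\lambda}\qquad\text{for all }j\in C .$$
If $j$ lies in every $A_t$, this is (4). If $j\notin A_t$, then $p_j$ vanishes after the $t$-th projection, and we apply (4) to the remaining factors.

These inequalities pass to the closed convex hull, because $\sqrt{p_j}$ is a seminorm. By (5), $\|v\|\ge\|u\|/\sqrt2-\frac1{10}$. This exceeds $\frac14$ when $\|u\|\ge\frac12$, which proves (G3). ∎

### C.3 Proof of Proposition 5.4

**The circuit for one move.** Given a balanced $\omega$, we build $m=O(\ln n)$ layers of registers. The registers in each layer have positive weights that sum to 1.

1. *Tensor layers* $s=0,\dots,\log_2q$. Each class $C$ in the support of $\omega$ has a register $E_C^{\otimes2^s}$ of weight $\omega(C)$. For $s\ge1$ it is the output of a product gate whose two inputs are both the previous register of $C$. Layer 0 is the *input layer*.
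2. *Readout layer.* Each such class has a register $\mathbb R^C$ of weight $\omega(C)$. It is the output of the readout gate.
3. *Majority layers*, $k=\lceil\log_2(3n)\rceil$ in number. Each ordered triple $(X_1,X_2,X_3)$ of registers in the previous layer, with repetitions allowed, has a register
$$(X_1\otimes X_2)\oplus(X_1\otimes X_3)\oplus(X_2\otimes X_3).$$
Its weight is the product of the three weights. Each of its three blocks is the output of a product gate.

Call a register in the last layer *sound* if all its labels are legal answers to $\omega$. We claim that the sound registers have total weight at least $2/3$.

A last-layer register drawn by weight is a ternary tree of depth $k$ whose leaves are independent classes from $\omega$. Say that it *accepts* $G$ if the recursive majority of the leaf events $\{C\cap G\ne\emptyset\}$ is true. By induction on the depth, a register accepts each of its own labels.

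Fix an illegal $G$. Each leaf event has probability below $1/4$, and a majority layer turns probability $p$ into at most $3p^2$. So $G$ is accepted with probability at most $\frac13(3/4)^{2^k}\le\frac132^{-n}$. A union bound over $G$ proves the claim.

**The game tree.** We define a tree of depth $J$ whose nodes carry histories of the game. The root $o$ has the empty history.

A node $w$ of depth less than $J$ has its own copy of the circuit, built for the distribution that Lemma 5.3 plays after the history of $w$. Let $H_w$ be the direct sum of its registers, with each register's inner product multiplied by its weight.

The children of $w$ are the basis vectors of last-layer registers whose labels are legal answers. A child appends its label to the history. Let
$$H=\mathbb Re_o\oplus\bigoplus_wH_w .$$
For a node $w\ne o$, let $e_w$ be its basis vector in the space of its parent, normalized in $H$.

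**The convex set.** Choose one tuple from each gate of the circuit of $w$. These choices define a vector $c\in H_w$ by
$$\langle c,x\rangle=\sum_{\text{gates}}(\text{weight of the output register})\Big(\sum_i\langle u_i,x_{\text{input }i}\rangle+\langle v,x_{\text{output}}\rangle\Big).$$
Here and below, inner products and norms within a single register are unweighted. Let $\mathcal K_w$ be the set of all such vectors $c$. It is compact and convex, contains 0, and is mapped into itself by every $\Pi_A$.

Each such $c$ is nonnegative, and $c\ge v$ on the output block of each gate. A register receives norm at most $\sqrt3$ as an output. As an input, it receives at most six averages of vectors of norm at most 1. Thus $\|c\|\le8\sqrt m$.

Define
$$\mathcal K^t=\Big\{\sum_{w\text{ of depth }t}\alpha_w(e_w+c_w):\ \alpha\ge0,\ \sum_w\alpha_w^2\le1,\ c_w\in\mathcal K_w\Big\},\qquad\mathcal K=e_o+\sum_{t<J}\mathcal K^t .$$
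These sets are compact and convex. All elements of $\mathcal K$ are nonnegative and have norm at most $\kappa:=10\sqrt{Jm}$.

**The losses.** Let $b_{w,j}\in H_w$ equal $\frac n\lambda z_j$ in each input register whose class contains $j$, and zero elsewhere. Balance gives $\|b_{w,j}\|^2=2n/\lambda$.

In the input register of $C$, the average $\frac1n\sum_jb_{w,j}$ equals $\frac1\lambda\sum_{j\in C}z_j$. This vector has norm between 1 and $\sqrt2$.

Summing over the nodes of depth less than $J$, put
$$B_jx=\frac18\sum_w\big(\langle e_w,x\rangle b_{w,j}+\langle b_{w,j},x\rangle e_w\big),\qquad B=\frac1n\sum_jB_j,$$
and define
$$h_j(x)=\tfrac12\operatorname{dist}(x,\mathcal K)^2-\tfrac14\|x\|^2-\tfrac12\langle x,B_jx\rangle .$$
Then
$$\nabla h_j(x)=\tfrac12x-P_{\mathcal K}x-B_jx .\tag{6}$$

For fixed $j$, the vectors $e_w$ and $b_{w,j}$ are all mutually orthogonal. Hence $\|B_j\|\le\Lambda/4$, and in the same way $\|B\|\le\frac14$. Since $\Lambda\ge\sqrt{32}$, each $h_j$ is $\Lambda$-smooth. Part (a) follows by averaging (6).

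Part (b) rests on the following lemma.

**Lemma C.2.** If $\|\nabla F(x)\|\le\epsilon_0$, then $\langle x,e_w\rangle>0$ for some node $w$ of depth $J$.

*Proof.* Put $u=P_{\mathcal K}x$ and $y=x-u$. Then $u$ maximizes $\langle\cdot,y\rangle$ over $\mathcal K$. By (6), $x=(\frac12I-B)^{-1}(u+\nabla F(x))$. The operator $B$ preserves nonnegativity, so expanding the inverse gives
$$y=y'+\zeta,\qquad y'=u+4Bu+8B^2u+\dots\ge u+4Bu\ge0,\qquad\|\zeta\|\le4\epsilon_0 .$$
In particular $\langle y,e_o\rangle\ge1-4\epsilon_0>0$.

We show that if $y$ has a positive node coordinate at depth $t<J$, then it has one at depth $t+1$. Since $x=y+u$ and $u\ge0$, this proves the lemma.

*Choosing a node.* Fix a representation of $u$ as in the definition of $\mathcal K$. Its summand in $\mathcal K^t$ maximizes $\langle\cdot,y\rangle$ over $\mathcal K^t$. The maximum is positive, so $\sum_w\alpha_w^2=1$ at depth $t$. Hence some $w$ of depth $t$ has $\alpha_w>0$ and $\|P_{H_w}\zeta\|\le4\epsilon_0\alpha_w$.

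Restrict $y,y',\zeta$ to $H_w$ and divide them by $\alpha_w$. The following now hold.

- The tuple chosen at each gate maximizes its pairing with $y$, because the gates are chosen independently of one another.
- On each output block, $y'\ge v\ge0$, because $u\ge\alpha_wc_w$.
- In each input register, $\|y'\|\ge\frac12$. This follows from the term $4Bu$ and from $\langle u,e_w\rangle\ge\alpha_w$.

Call a register *noisy* if $\|\zeta\|>\frac1{100}$ there. Over all layers, the noisy registers have total weight at most $(400\epsilon_0)^2=\frac1{16}$. Call a register *good* if it is not noisy and $\|y'\|\ge\frac14$ there.

*Passing one gate.* Suppose the inputs of a gate are good and its output register is not noisy. We claim that $\|y'_{\rm out}\|\ge\frac14$ on its output block, so that the output register is good.

Compare the chosen tuple with the tuple that (G2) provides for the inputs $y'_i/\|y'_i\|$. This gives
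$$\sum_i\|u_i\|\|y_i'\|+\|v\|\|y'_{\rm out}\|+\tfrac3{100}\ge\sum_i\|y'_i\|-\tfrac3{100}.$$
If $\|y'_{\rm out}\|<\frac14$, then also $\|v\|<\frac14$, and
$$\tfrac14\sum_i(1-\|u_i\|)\le\tfrac1{16}+\tfrac6{100}<\tfrac18 .$$
This contradicts (G3).

*Passing the circuit.* Every input register that is not noisy is good. So in the readout layer, the registers that are not good have weight at most $\frac1{16}$.

A majority layer turns such a weight $p$ into at most $3p^2+\frac1{16}$. The weight therefore never exceeds $\frac16$. Hence some last-layer register is both good and sound.

In that register $y'\ge0$ and $\|y'\|>\|\zeta\|$, so some coordinate of $y$ is positive. By soundness, this coordinate is a child of $w$. ∎

**Invariant subspaces.** Assign a set $A_w\subseteq[n]$ to each node of depth less than $J$. Say that the root is *reached*, and that a child of $w$ is reached if $w$ is reached and the child's label lies in $A_w$. Put
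$$V=\mathbb Re_o\oplus\bigoplus_{w\text{ reached, of depth}<J}\Pi_{A_w}H_w ,$$
and let $\mathcal V$ be the family of all such subspaces.

We have $P_Ve_w=e_w$ if $w$ is reached, and $P_Ve_w=0$ otherwise. Together with (G1), this gives $P_V\mathcal K\subseteq\mathcal K$. For $x\in V$, the point $P_VP_{\mathcal K}x$ then lies in $\mathcal K$ and is at least as close to $x$ as $P_{\mathcal K}x$ is. So $P_{\mathcal K}x\in V$.

Suppose that $j\in A_w$ for every reached $w$ of depth less than $J$. Then also $B_jV\subseteq V$, and (6) gives $\nabla h_j(V)\subseteq V$.

**Counting contacts.** Fix a split and clients $i_1,\dots,i_Q$. Set $r(o)=1$, and define from the root downward
$$A_w^r=\bigcup_{r(w)\le k\le r}D_{i_k},\qquad r(w')=\min\{r\le Q:\ \text{label}(w')\subseteq A_w^r\},$$
where $w'$ is a child of $w$ and $\min\emptyset=\infty$.

Let $V_r$ be the subspace given by the sets $A^r_w$. Its reached nodes are those with $r(w)\le r$. The subspaces $V_r$ are nested, and $\nabla h_j(V_r)\subseteq V_r$ for $j\in D_{i_r}$.

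Suppose a path $w_0,\dots,w_J$ from the root has $r(w_J)\le Q$. Its labels $G_1,\dots,G_J$ are legal answers, and $\operatorname{cl}(G_t)\le r(w_t)-r(w_{t-1})+1$. Lemma 5.3 gives
$$NJ/16\le\sum_t\operatorname{cl}(G_t)\le Q-1+J .$$
This is impossible, since $Q\le NJ/32$ and $N\ge32$.

Hence $V_Q$ is orthogonal to every $e_w$ of depth $J$. By Lemma C.2, $\|\nabla F\|>\epsilon_0$ on $V_Q$. This proves Proposition 5.4. ∎

### C.4 Proof of Theorem 5.1

**Step 1: random embedding.** Take the functions of Proposition 5.4 and put $Q=\lfloor NJ/32\rfloor$. Apply Lemma A.3 with $\xi=\epsilon_0/4$ and $\delta\le\epsilon_0/(4\Lambda)$. This gives functions $\tilde h_j$ with average $\tilde F$.

By part (a), $\langle y,\nabla\tilde F(y)\rangle\ge\frac14\|y\|^2-2\kappa\|y\|$. Minimizing this bound, and integrating it along rays, we obtain
$$\langle y,\nabla\tilde F(y)\rangle\ge-4\kappa^2,\qquad\tilde F(0)-\inf\tilde F\le8\kappa^2 .\tag{7}$$

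Let $U:H\to\mathbb R^d$ be a uniformly random linear isometry. For a radius $R$, put
$$\rho(x)=\frac{x}{\sqrt{1+\|x\|^2/R^2}},\qquad\hat h_j(x)=\tilde h_j\big(U^\top\rho(x)\big)+\frac{\|x\|^2}{2R}.$$
The map $\rho$ is 1-Lipschitz, satisfies $\|\rho\|\le R$, and has a $(3/R)$-Lipschitz Jacobian (Arjevani et al., 2023). So for large $R$, the smoothness constant of $\hat h_j$ is at most
$$3\Lambda+\frac3R\big(\|\nabla\tilde h_j(0)\|+3\Lambda R\big)+\frac1R\le13\Lambda .$$
By (7), the average $\hat F$ of the $\hat h_j$ satisfies $\hat F(0)-\inf\hat F\le8\kappa^2$.

Put $\epsilon_1=\epsilon_0/20$, and take also $R\ge2\kappa^2/\epsilon_1^2$. Suppose $\|\nabla\hat F(x)\|\le\epsilon_1$, and let $y=U^\top\rho(x)$. By (7),
$$\epsilon_1\|x\|\ge\langle x,\nabla\hat F(x)\rangle=\frac{\langle y,\nabla\tilde F(y)\rangle}{1+\|x\|^2/R^2}+\frac{\|x\|^2}R\ge-4\kappa^2+\frac{\|x\|^2}R .$$
Thus $\|x\|/R\le2\epsilon_1$, and the Jacobian of $\rho$ at $x$ is at least $\frac12I$. It follows that $\|\nabla\tilde F(y)\|\le6\epsilon_1$, and so $\|\nabla F(y)\|\le0.55\,\epsilon_0$.

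Since $F$ is $\Lambda$-smooth, every $V_Q$ from part (b) therefore satisfies
$$\|\nabla\hat F(x)\|\le\epsilon_1\quad\Longrightarrow\quad\operatorname{dist}\big(U^\top\rho(x),V_Q\big)>\delta .\tag{8}$$

**Step 2: arbitrary algorithms.** Fix the split, the random seed of the algorithm, and a sequence $i_1,\dots,i_Q$. Consider an *ideal run*, in which queries during contact $r$ are answered from the functions
$$\tilde h_j\big(P_{V_r}U^\top\rho(x)\big)+\frac{\|x\|^2}{2R}.$$
The ideal run is aborted if the algorithm departs from the fixed sequence of clients or asks for more than $Q$ contacts.

The subspaces are nested, so a query $x$ made during contact $r$ depends on $U$ only through $UP_{V_r}$. Given $UP_{V_r}$, the restriction of $U$ to $V_r^\perp$ is a uniform isometry into $(UV_r)^\perp$. Hence
$$\mathbb E\operatorname{dist}\big(U^\top\rho(x),V_r\big)^2\le\frac{R^2\dim H}{d-\dim H}.$$
The same bound holds for the output, with $r=Q$.

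There are $N^Q$ sequences, each with at most $K+1$ such points. By Markov's inequality and a union bound, for large $d$ all these distances are below $\delta$ with probability at least $3/4$. The choice of $d$ depends on the algorithm only through $K$, and does not depend on the split.

On this event, Lemma A.3 shows that the ideal and true losses agree in a neighborhood of every query. By induction, the first $Q$ contacts of the true run coincide with an ideal run. If the algorithm stops within $Q$ contacts, (8) gives $\|\nabla\hat F(\hat x)\|>\epsilon_1$.

**Step 3: scaling.** Use the losses
$$\frac{L\beta^2}{13\Lambda}\,\hat h_j(x/\beta),\qquad\beta=\frac{52\Lambda\epsilon}{L\epsilon_1}.$$
They are $L$-smooth, and the gradient threshold $\epsilon_1$ becomes $4\epsilon$. The initial gap is at most $c_1\Lambda J(\ln n)\epsilon^2/L$ for an absolute constant $c_1$.

Put $T_1=T/(c_1\ln n)$. We have shown that $NJ/32$ contacts do not suffice whenever
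$$1\le\lambda\le M,\qquad16\lambda\ln(eN)\le J\le T_1\sqrt{\lambda/n}.$$

Let $\lambda_0=T_1^2/(1024\,n\ln^2(eN))$. If $\lambda_0\ge1$, choose $\lambda=\min\{M,\lfloor\lambda_0\rfloor\}$ and $J=\lfloor T_1\sqrt{\lambda/n}\rfloor$. Then $T_1\sqrt{\lambda/n}\ge32\lambda\ln(eN)$, so both conditions hold, and
$$\frac{NJ}{32}=\Omega\Big(\min\Big\{\frac{T_1^2}{M\ln(eN)},\ \sqrt N\,T_1\Big\}\Big).$$
If $\lambda_0<1$, then $T^2/(M\ln^4n)=O(N)$. In both cases it remains only to prove a lower bound of $\Omega(N)$.

**Step 4: the term $N$.** This is the standard argument for finite sums. With independent uniform signs $\chi_j$, define on $\mathbb R^n$
$$h_j(x)=\frac L2\|x\|^2-12\epsilon\sqrt n\,\chi_jx_j .$$
The initial gap is $72\epsilon^2/L\le\Delta$.

After at most $N/2$ contacts, at least $n/2\ge16$ signs are still independent and uniform given the history. For each of them, the corresponding coordinate of $\nabla f(\hat x)$ has magnitude at least $12\epsilon/\sqrt n$ with probability at least $\frac12$.

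By Chebyshev's inequality, this happens for at least $n/8$ coordinates with probability at least $\frac34$. In that case $\|\nabla f(\hat x)\|\ge12\epsilon/\sqrt8>4\epsilon$.

Taking whichever of the two distributions gives the larger bound proves Theorem 5.1. ∎
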